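# A short proof that three families of discontinuous inequalities are extreme for the infinite group problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dey, Richard, Miller and Li showed that the one-dimensional integer infinite group problem has discontinuous extreme inequalities, and exhibited three families of them. We give a short, self-contained proof of this theorem for all three families, over the whole parameter ranges for which they stated it. Validity follows from one test on triples. Extremality follows from one estimate, which shows that on certain intervals a bounded perturbation is at most half of its own supremum. The proof uses no form of the Interval Lemma, no continuity of the competing inequalities and no approximation by continuous extreme functions.

## 1 Introduction

Many general-purpose cutting planes for integer programs are obtained by reading a row of the simplex tableau modulo 1. The infinite group problem of Gomory and Johnson [8] treats all rows with the same right-hand side at once, and its extreme inequalities are those that are not averages of other valid inequalities.

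Fix $0<r<1$. We identify functions on the group $I^1=\mathbb R/\mathbb Z$ with functions on $\mathbb R$ of period 1. We record a solution by listing each group element as many times as it is used.

**Definition 1** ([8, 10]). *A solution of $PI(r,1)$ is a finite list of real numbers $(x_1,\dots,x_n)$ with $\sum_i x_i\equiv r \pmod 1$. A function $\phi:I^1\to\mathbb R_+$ is valid if $\phi(0)=0$, $\phi(r)=1$ and $\sum_i\phi(x_i)\ge1$ for every solution. A solution is tight for $\phi$ if equality holds.* □

**Definition 2** ([8, 9, 10]). *A valid function $\phi$ is*

1. *minimal if no other valid function $\psi$ satisfies $\psi\le\phi$;*
2. *extreme if $\phi=\frac12\phi_1+\frac12\phi_2$ with $\phi_1,\phi_2$ valid forces $\phi_1=\phi_2=\phi$;*
3. *a facet if no other valid function is tight on all the solutions that are tight for $\phi$.* □

We call $\phi$ *subadditive* if $\phi(x+y)\le\phi(x)+\phi(y)$ for all $x,y$, and *symmetric* if $\phi(x)+\phi(r-x)=1$ for all $x$.

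The central result of Dey, Richard, Miller and Li [6] is that extreme functions need not be continuous. The following statement collects their Propositions 21, 22, 26, 27 and 32 in the ranges where they assert extremality.

**Theorem 3** ([6]). *Let $\pi$, $\kappa$ and $\zeta^\theta$ equal $x/r$ on $[0,r]$, and define them on $(r,1)$ as follows.*

1. *For $\frac12\le r<1$, let $\pi(x)=\frac xr-\frac1{2r}$.*
2. *For $0<r<\frac13$, let $\kappa(x)=\frac{x}{1+r}$.*
3. *For $0<r<1$ and $0\le\theta\le\min\{\frac r2,\frac{1-r}4\}$, put $b=\frac{\theta}{1-r}$ and let*

$$
\zeta^\theta(x)=\begin{cases}
1-b-\frac{r+\theta-x}{r} & r<x\le r+\theta\\[2pt]
\frac{1-x}{1-r} & r+\theta\le x\le 1-\theta\\[2pt]
b+\frac{x-1+\theta}{r} & 1-\theta\le x<1.
\end{cases}
$$

*Each of these functions is valid, subadditive, minimal and extreme for $PI(r,1)$.*

The parameters may be irrational. All of the functions jump at $0$ and at $r$, except $\zeta^0$, which is the Gomory mixed integer cut. The function $\pi$ is due to Letchford and Lodi [14], and $\kappa$ to Richard, Li and Miller [15]. The function $\zeta^\theta$ was obtained in [6] as a limit of three-slope functions of Gomory and Johnson [9].

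The proof in [6] uses Johnson's reduction to subadditive functions [10], a regularity theorem for Cauchy's equation [1], two versions of the Interval Lemma and a continuity theorem for the summands $\phi_1,\phi_2$. The validity of $\zeta^\theta$ is inherited from [9] through a limit.

The simplest later method that we know is the standard pattern described by Basu, Hildebrand and Köppe [4, Section 2.3]. Köppe and Zhou [12, Theorems 2.1 and 4.1] carry it out for two close relatives of $\kappa$. After checking the minimality of $\phi$, one shows that $\phi_1$ and $\phi_2$ are minimal and inherit the additivities and the continuity points of $\phi$. A version of the Interval Lemma for bounded functions then makes them piecewise affine, and a linear system determines their slopes and jumps.

Our proof never shows that an unknown function is affine, so it has no slopes or jumps to determine. It rests on the following observation. If $s\equiv r\pmod 1$ and $\phi(st)=t$ for $t$ in an interval $J$, then every partition of 1 into parts from $J$ gives a tight solution. When $J$ is symmetric about $\frac12$ and contains $[\frac14,\frac34]$, four kinds of partition force a bounded perturbation to vanish on $sJ$. The choices $s=r$, $s=r+1$ and $s=r-1$ cover everything in Theorem 3 except some pieces parallel to the first one, and a single tight triple handles those.

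Several ingredients are old. Playing boundedness against doubling is a classical device for Cauchy's equation; see [1] for that theory. The case $J=[0,1]$ of our estimate is, as a statement, essentially the first warm-up theorem of Cooke, Keane and Moran [5]. The threshold $\frac14$ already appears in the three-slope families of [2, 9]. Perturbations are a standard language for extremality [3, 4]. The superadditive function $x-r\phi(x)$ used below is of the kind studied in [15, 11]. Our contribution is the reduction of all three families to one direct estimate and one short validity test.

Section 2 proves these two tools, and Section 3 deduces Theorem 3. Neither section relies on an outside result, and the argument also shows that the functions are facets. Section 4, which is not needed for Theorem 3, records brief proofs of three companion results of [6]. Section 5 concludes.

## 2 Tools for proving validity and extremality

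For a function $\phi$ of period 1, we write

$$F(x)=x-r\phi(x),\qquad\text{so that}\qquad F(x+1)=F(x)+1. \tag{1}$$

We begin with the validity test. Its point is that monotonicity of $F$ settles every triple with a term in $[0,r]$.

**Proposition 4.** *Let $\phi:I^1\to\mathbb R$ satisfy the following conditions.*

*(i) $F=0$ on $[0,r]$.*

*(ii) On $(r,1)$, the function $F$ is nondecreasing, takes values in $[0,1]$ and satisfies $F(x)+F(1+r-x)=1$.*

*(iii) $F(x)+F(y)+F(z)\le k$ whenever $x,y,z\in(r,1)$ and $x+y+z=r+k$ with $k\in\{1,2\}$.*

*Then $\phi$ is symmetric, subadditive, valid and minimal.*

*Proof.* By (1), (i) and (ii), $F$ is nondecreasing on $\mathbb R$ and $F(x)+F(r-x)=0$ for all $x$. This identity says that $\phi$ is symmetric.

Let $x,y,z\in[0,1)$ have sum $r+k$ with $k\in\mathbb Z$. We claim that $F(x)+F(y)+F(z)\le k$. If all three exceed $r$, then $k\in\{1,2\}$ and (iii) applies. Otherwise, say $x\le r$. Then $F(x)=0$ and $F(y)\le F(r+k-z)=k-F(z)$.

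By (1), the claim reads $\phi(x)+\phi(y)+\phi(z)\ge1$. Symmetry gives $\phi(z)=1-\phi(x+y)$, so $\phi$ is subadditive. Since $\phi$ is bounded, letting $n\to\infty$ in $\phi(x)\ge\phi(nx)/n$ shows that $\phi\ge0$. Also $\phi(0)=0$, and every solution satisfies $\sum_i\phi(x_i)\ge\phi(r)=1$. Thus $\phi$ is valid. Finally, a valid $\psi\le\phi$ satisfies $\psi(x)\ge1-\psi(r-x)\ge1-\phi(r-x)=\phi(x)$, so $\phi$ is minimal. □

We now turn to extremality.

**Definition 5.** *A perturbation of a valid function $\phi$ is a bounded function $g:I^1\to\mathbb R$ such that $\sum_i g(x_i)=0$ for every solution that is tight for $\phi$.* □

**Proposition 6.** *If $\phi$ is valid and symmetric and its only perturbation is $0$, then $\phi$ is a facet and is extreme.*

*Proof.* Let $\psi$ be valid and tight on all the tight solutions of $\phi$. These include every pair $(x,r-x)$, so both functions take values in $[0,1]$. Hence $\psi-\phi$ is a perturbation, and $\psi=\phi$. If $\phi=\frac12\phi_1+\frac12\phi_2$ with $\phi_1,\phi_2$ valid, then every tight solution of $\phi$ is tight for both summands. Therefore $\phi_1=\phi_2=\phi$. □

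The next estimate is the main step.

**Proposition 7.** *Let $g$ be a perturbation of a valid function $\phi$. Let $s\equiv r\pmod1$, and let $J$ be an interval, symmetric about $\frac12$, with $[\frac14,\frac34]\subseteq J\subseteq[0,1]$. If $\phi(st)=t$ for all $t\in J$, then $g(st)=0$ for all $t\in J$.*

*Proof.* Put $h(t)=g(st)$ and $M=\sup_{t\in J}|h(t)|$. If $t_1,\dots,t_n\in J$ have sum 1, then $(st_1,\dots,st_n)$ is a tight solution, so $\sum_i h(t_i)=0$. The partition $(\frac14,\frac14,\frac14,\frac14)$ gives $h(\frac14)=0$. Now let $t\in J$.

1. If $t\le\frac38$, then $1-2t\in[\frac14,1-t]\subseteq J$. The partition $(t,t,1-2t)$ gives $|h(t)|=\frac12|h(1-2t)|\le M/2$.
2. If $\frac38<t\le\frac12$, then $\frac34-t\in[\frac14,\frac38)$. The partition $(t,\frac34-t,\frac14)$ and case 1 give $|h(t)|\le M/2$.
3. If $t>\frac12$, the partition $(t,1-t)$ and cases 1 and 2 give $|h(t)|\le M/2$.

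Thus $M\le M/2$. Since $M$ is finite, $M=0$. □

**Corollary 8.** *Let $\phi$ be valid and symmetric, with $\phi(x)=x/r$ on $[0,r]$. Then every perturbation $g$ of $\phi$ vanishes on $[0,r]$. Moreover, $g$ is constant on every interval of length at most $r$ on which $F$ is constant.*

*Proof.* The first assertion is Proposition 7 with $s=r$ and $J=[0,1]$. Suppose that $0\le y-x\le r$ and $F(x)=F(y)$. Then $\phi(y)-\phi(x)=(y-x)/r=\phi(y-x)$, so $(x,y-x,r-y)$ is tight. The pair $(y,r-y)$ is tight as well, and $g(y-x)=0$. Hence $g(x)=-g(r-y)=g(y)$. □

## 3 The three discontinuous families

In this section we prove Theorem 3, keeping its parameter ranges throughout. All three functions satisfy condition (i) of Proposition 4. For each of them we check (ii) and (iii), and then take a perturbation $g$. By Proposition 6 and Corollary 8, it remains only to show that $g=0$ on $(r,1)$.

### 3.1 The one-slope inequality

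**Proposition 9.** *For $\frac12\le r<1$, the function $\pi$ is valid, subadditive, minimal and extreme, and is a facet.*

*Proof.* Here $F=\frac12$ on $(r,1)$, so (ii) holds. In (iii) we have $r+k>3r\ge r+1$. Thus $k=2$, and the required inequality is $\frac32\le2$.

The interval $(r,1)$ has length at most $r$, so $g$ is constant on it by Corollary 8. The constant is $0$ because $(\frac{1+r}2,\frac{1+r}2)$ is tight. □

### 3.2 The two-slope inequality of Type I

**Proposition 10.** *For $0<r<\frac13$, the function $\kappa$ is valid, subadditive, minimal and extreme, and is a facet.*

*Proof.* Here $F(x)=\frac{x}{1+r}$ on $(r,1)$. Thus (ii) holds, and (iii) reads $\frac{r+k}{1+r}\le k$, which is true for $k\ge1$.

Take $s=1+r$ and $J=(\frac r{1+r},\frac1{1+r})$. Then $sJ=(r,1)$ and $\kappa(st)=t$ on $J$. The interval $J$ is symmetric about $\frac12$, and it contains $[\frac14,\frac34]$ because $r<\frac13$. Proposition 7 gives $g=0$ on $(r,1)$. □

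### 3.3 The two-slope inequality of Type II

**Proposition 11.** *For $0<r<1$ and $0\le\theta\le\min\{\frac r2,\frac{1-r}4\}$, the function $\zeta^\theta$ is valid, subadditive, minimal and extreme, and is a facet.*

*Proof.* The bounds on $\theta$ say that $0\le b\le\frac14$ and $2b\le\frac r{1-r}$. For $x\in(r,1)$ put $w(x)=\frac{x-r}{1-r}\in(0,1)$. On the three pieces of $\zeta^\theta$, substitution in (1) gives $F=b$, $F=w$ and $F=1-b$ respectively. That is,

$$F(x)=\min\{\max\{w(x),b\},\,1-b\}. \tag{2}$$

Since $w(1+r-x)=1-w(x)$, condition (ii) holds.

For (iii), let $S=F(x)+F(y)+F(z)$. The three values of $w$ have sum $\frac{k-2r}{1-r}$. Let $j$ of them be smaller than $b$. Formula (2) raises each of these by at most $b$ and raises no other, so

$$S\le\frac{k-2r}{1-r}+jb. \tag{3}$$

1. Suppose $k=1$. If $j\le2$, then (3) gives $S\le1-\frac r{1-r}+2b\le1$. If $j=3$, then $S=3b\le1$.
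2. Suppose $k=2$. If $j=0$, then (3) gives $S\le2$. If $j\ge1$, then $S\le b+2(1-b)\le2$.

This proves (iii).

Now take $s=r-1$ and $J=[b,1-b]\supseteq[\frac14,\frac34]$. As $t$ runs through $J$, the point $1+st$ runs through $[r+\theta,1-\theta]$, and $\zeta^\theta(st)=\zeta^\theta(1+st)=t$. By Proposition 7, $g=0$ on $[r+\theta,1-\theta]$. If $\theta>0$, there remain the intervals $(r,r+\theta]$ and $[1-\theta,1)$. Each has length $\theta\le r$ and contains a zero of $g$, and $F$ is constant on each. By Corollary 8, $g$ vanishes on both. □

Propositions 9, 10 and 11 prove Theorem 3.

## 4 Continuity and finite subgroups

Three further results of [6] concern continuity and finite group problems. We record short proofs of them for completeness. The arguments are variants of standard ones (see [10] and [3, Section 2.4]), and we claim no novelty for them.

The first result contains [6, Proposition 14].

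**Proposition 12.** *Let $\phi=(1-\lambda)\phi_1+\lambda\phi_2$, where $0<\lambda<1$ and $\phi_1,\phi_2$ are valid and subadditive. If $\phi(u)\to0$ as $u\downarrow0$, then $\phi_1$ and $\phi_2$ are continuous wherever $\phi$ is.*

*Proof.* Put $\psi=\lambda\phi_2$. Both $\psi$ and $\phi-\psi$ are subadditive and at most $\phi$. Hence, for $x<y$,

$$\phi(y)-\phi(x)-\phi(y-x)\le\psi(y)-\psi(x)\le\phi(y-x).$$

Fix either $x$ or $y$ at a continuity point of $\phi$, and let the other tend to it. Both bounds tend to $0$, so $\psi$ and $\phi-\psi$ are continuous there. □

For a finite subgroup $\mathbb G\subset I^1$ containing $r$, Definitions 1 and 2 apply with functions and solutions restricted to $\mathbb G$.

**Proposition 13.** *Let $\phi$ be valid and symmetric, with $\phi(u)\to0$ as $u\downarrow0$. Let $\mathbb G_1,\mathbb G_2,\dots$ be finite subgroups containing $r$, whose union $D$ is dense and contains every discontinuity of $\phi$. If $\phi$ is extreme on each $\mathbb G_k$, then $\phi$ is extreme for $PI(r,1)$.*

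*Proof.* Let $\phi=\frac12\phi_1+\frac12\phi_2$ with $\phi_1,\phi_2$ valid. Then $\phi_i\le2\phi$ everywhere and $\phi_i=\phi$ on $D$. For $x\notin D$, let $d\downarrow x$ through $D$. Since $r-d\in D$, the solution $(x,d-x,r-d)$ gives

$$\phi_i(x)\ge1-\phi(r-d)-2\phi(d-x)=\phi(d)-2\phi(d-x)\longrightarrow\phi(x).$$

Thus both summands are at least $\phi$, so both equal $\phi$. □

In [6, Proposition 17], $\phi$ is a continuous interpolation that is assumed to be extreme on a nested sequence of finite subgroups with dense union. Each restriction is then minimal, because a valid $\psi\le\phi$ makes $2\phi-\psi$ valid too. Minimal functions on a finite group are subadditive and symmetric [7, 8]. By continuity, $\phi$ has both properties on $I^1$ and is therefore valid. Hence Proposition 13 yields that result. A stronger one is known: for continuous piecewise linear minimal functions with rational breakpoints, a single sufficiently fine subgroup suffices [3, Theorem 1.5].

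Finally, consider the mixed integer problem $MI(r,m)$, where now $r\in\mathbb R^m\setminus\mathbb Z^m$. A solution is a finite relation

$$\sum_i x_i+\sum_j s_jv_j\equiv r\pmod{\mathbb Z^m},\qquad s_j\ge0,\quad\|v_j\|_\infty=1.$$

A pair $(\phi,\mu)$ of nonnegative functions is valid if $\phi$ is $\mathbb Z^m$-periodic, $\phi(0)=0$, $\phi(r)=1$ and $\sum_i\phi(x_i)+\sum_js_j\mu(v_j)\ge1$ for every solution. Extreme pairs are defined as in Definition 2. The next statement gives the conclusion of [6, Section 4].

**Proposition 14.** *If $(\phi,\mu)$ is extreme for $MI(r,m)$, then $\phi$ is Lipschitz continuous.*

*Proof.* Let $L$ be the largest value of $\mu$ on the signed unit vectors $\pm e_k$, and put $\psi(x)=\inf_y\{\phi(y)+L\|x-y\|_1\}$. This function is periodic and Lipschitz, and $0\le\psi\le\phi$. In a solution, any term $x_i$ can be replaced by any $y_i$, together with continuous terms along the vectors $\pm e_k$ that cost at most $L\|x_i-y_i\|_1$. Hence $(\psi,\mu)$ is valid. So is $(2\phi-\psi,\mu)$, since $2\phi-\psi\ge\phi$. Extremality gives $\phi=\psi$. □

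## 5 Conclusion

The three families of [6] are extreme for a common reason. Each is assembled from pieces on which $\phi(st)=t$, with $s\in\{r-1,r,r+1\}$, and from short pieces of slope $1/r$. The inequality $M\le M/2$ eliminates perturbations on the pieces of the first kind, and one tight triple makes them constant on those of the second. In this description the hypotheses $r<\frac13$ for $\kappa$ and $\theta\le\frac{1-r}4$ for $\zeta^\theta$ become the same condition, namely $[\frac14,\frac34]\subseteq J$. We have not revisited the merit indices or the general limit theorems of [6], which the proof does not need.
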